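# CENTERED PEAK CHASING FOR WEAKLY CONVEX MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dual method is developed for minimizing $\Phi(x)=\max_y f(x,y)$ over a compact convex set when $f$ is weakly convex in $x$ with a known modulus. If $\Phi$ has finitely many minimizers and grows quadratically, the method certifies a global $\varepsilon$-solution after $O(\log(1/\varepsilon))$ exact maximizations over $y$. Reducibility, concavity in $y$ and constraint qualifications are not required. Without growth, the count is bounded by a start-up term and a sum of covering numbers. Up to factors depending on the dimension, this sum is optimal in the worst case for methods that certify with finitely many points $y$.

**Key words.** minimax, duality, semi-infinite programming, quadratic growth, linear convergence

**AMS(MOS) subject classifications.** 65K05, 90C26, 90C34, 90C47

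**1. Introduction.** A dual algorithm for the minimax problem is constructed, and its cost is measured in *peak searches*, that is, exact maximizations of $f(x,\cdot)$. Our starting point is the convergence theorem of Hager and Presler [12, Thm. 5.4] for their peak chasing algorithm. That theorem is local and gives no rate. It assumes that $f$ is concave in $y$ and that the problem reduces to finitely many locally unique peaks. The reduced problem must also satisfy linear independence, strict complementarity and second order sufficiency.

We assume instead that $x$ lies in a compact convex set and that $f(\cdot,y)$ becomes convex when a known quadratic is added. Section 2 introduces the corresponding duals, and § 3 shows how the peaks found for one dual can be reused for the next. The main result is in § 4. If $\Phi$ grows quadratically away from finitely many minimizers, the algorithm converges globally and linearly in the total number of peak searches. A general bound covers problems without growth. In § 5 we prove a matching lower bound for dual methods, and we show that the exchange method can be exponentially slower. Section 6 gives a local version whose cost under an error bound is linear in the dimension, and recovers the conclusion of [12] for the new iterations.

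Our algorithm differs from that of [12] in three ways: it keeps old peaks, it penalizes $x$ rather than the constraints, and it searches near centroids rather than at minimizers. Only peak searches are counted. All other operations involve stored functions and are assumed exact, and no bound on running time is claimed.

Earlier fast rates need more structure or count only some of the searches. For methods related to the exchange algorithm [3], local linear or quadratic convergence is proved in [8] and [18] when the peaks are finite in number and nondegenerate. Davis and Jiang [6] obtain a local, dimension-free bound $O(\log^3(1/\varepsilon))$ when quadratic growth is accompanied by an active manifold. Zhang and Sra [21] obtain linear rates for convex piecewise smooth functions with quadratic growth. Perhaps closest in its hypotheses is the local method of Gebken and Ulbrich [9] for maxima of smooth functions with growth. Its serious steps converge superlinearly, but its overall rate is established for finite maxima. To our knowledge, a bound $O(\log(1/\varepsilon))$ on all searches was not known for nonconvex problems under quadratic growth alone, even locally.

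Several of our tools are classical: proximal convexification [2], branching along the nonconvex directions [20], counting boxes through near-optimal sets [7], [16], the center of gravity method [14], [17], and rounding by shallow cuts [10]. Cutting planes are applied to weakly convex subproblems in [5], and warm starts that control the objective value of proximal subproblems are analyzed in [15]. Sums of covering numbers, and the related integrals, govern certified Lipschitz optimization [1], [22]; our lower bound follows that pattern. A direct combination of these tools gives $O(\log^2(1/\varepsilon))$ under quadratic growth. The new step is to carry a volume estimate from one subproblem to the next, which makes the cost of a subproblem independent of its accuracy.

**2. Proximal duals.** The problem under study is

$$\text{minimize }\{\Phi(x):x\in X\},\qquad \Phi(x)=\max\{f(x,y):y\in Y\}. \tag{2.1}$$

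Throughout, $|\cdot|$ is the Euclidean norm and $C$ denotes absolute constants. Our standing assumption is the following.

(A1) *$X\subset R^n$ is compact and convex with nonempty interior, the maximum in (2.1) is attained for each $x\in X$, and $\Phi$ is bounded above. A $d\times n$ matrix $B$, $d\ge1$, is known such that $f(x,y)+\frac12|Bx|^2$ is a continuous convex function of $x\in X$ for every $y\in Y$.*

No structure is imposed on $Y$. If $\nabla_x^2f\ge -rI$, one can take $B=\sqrt r\,I$. If $f$ is nonconvex in only a few directions, $d$ can be much smaller than $n$. Being lower semicontinuous, $\Phi$ attains its minimum $\Phi^*$. We put $V=\sup_X\Phi-\Phi^*$.

A maximizer of $f(x,\cdot)$ is a *peak* at $x$, and a search at $x$ returns one peak. Let $P$ be the set of points searched so far, and let $S$ be the set of peaks returned. We begin with one search at an arbitrary point, and nothing is ever deleted from $P$ or $S$. Define

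$$\Phi_S(x)=\max_{y\in S}f(x,y),\qquad v(S)=\min_{x\in X}\Phi_S(x)\le\Phi^*.$$

By weak duality, the ordinary and augmented dual bounds of [12] formed from $S$ are at most $v(S)$. The problem is *reducible* in the sense of [12] if $v(S)=\Phi^*$ for some finite $S\subset Y$. Quadratic growth does not imply this. For instance, take $X=Y=[-1,1]$ and $f(x,y)=x^2-2(x-y)^2$. Then $\Phi(x)=x^2$, but for any finite $S$, $\Phi_S(x)$ is negative for small $x\ne0$.

Given a *center* $c\in R^d$, introduce the convex functions of $x$

$$F(c,x)=\Phi(x)+|Bx-c|^2,\qquad F_S(c,x)=\Phi_S(x)+|Bx-c|^2,$$

and the numbers

$$M(c)=\min_{x\in X}F(c,x),\qquad M_S(c)=\min_{x\in X}F_S(c,x),\qquad U(c)=\min_{p\in P}F(c,p).$$

The last two are computable from stored information. For $x\in X$ and $p\in P$, we have

$$M_S(c)\le M(c)\le U(c),\qquad \Phi_S(x)\ge M_S(c)-|Bx-c|^2,\qquad F_S(c,p)=F(c,p). \tag{2.2}$$

As searches accumulate, $F_S$ and $M_S$ can only increase, and $U$ can only decrease. The number $M_S(c)$ is the optimal value of the dual problem

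$$\text{maximize }\Big\{\min_{x\in X}\Big(\sum_{y\in S}\lambda_yf(x,y)+|Bx-c|^2\Big):\ \lambda\ge0,\ \sum_{y\in S}\lambda_y=1\Big\}. \tag{2.3}$$

By convexity, (2.3) has a solution with at most $n+1$ nonzero components [12, Lemma 2.3].

We write $\{G\le a\}$ for $\{x\in X:G(x)\le a\}$, and we omit $c$ when it is fixed.

LEMMA 2.1. *Let $G$ be convex on $X$, with $G(p)\le a$ for some $p\in X$. If $\delta>0$ and $\theta\ge1$, then*

$$\operatorname{vol}\{G\le a+\theta\delta\}\le\theta^n\operatorname{vol}\{G\le a+\delta\}.$$

*Proof.* The map $x\mapsto p+(x-p)/\theta$ sends the first set into the second. □

We measure the quality of $S$ by the *excess*

$$\omega(c,\delta)=\left(\frac{\operatorname{vol}\{F_S(c,\cdot)\le M(c)+\delta\}}{\operatorname{vol}\{F(c,\cdot)\le M(c)+\delta\}}\right)^{1/n},$$

which is used only in the analysis. If $F(c,\cdot)\le M(c)+\theta\delta$ on $X$ with $\theta\ge1$, Lemma 2.1 shows that the denominator is at least $\theta^{-n}\operatorname{vol}X$. Hence the excess is well defined, and

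$$1\le\omega(c,\delta)\le\theta. \tag{2.4}$$

It does not increase as $S$ grows.

Two standard facts will be needed. By Grünbaum's theorem [11], a closed half-space whose boundary passes through the centroid of a convex body contains at least the fraction $1/e$ of its volume. Also, a ball of radius $R$ in $R^d$ can be covered by at most $(1+2R/s)^d$ balls of radius $s$.

**3. Centered searches.** Fix a center $c$ and a tolerance $\delta>0$. The following procedure first closes the gap for this center and then reduces the excess.

CENTERING PROCEDURE

(a) While $U(c)-M_S(c)>\delta$, search at the centroid of $\{F_S\le U(c)\}$.

(b) Fix $t=U(c)+\delta$. Let $b$ be the centroid of $K=\{F_S\le t\}$, and let $w_0,\dots,w_n$ be the vertices of a simplex of largest volume in $K$. Search at the points $z_i=(nb+w_i)/(n+1)$. If $F(c,z_i)>t$ for some $i$, repeat this round with the same $t$ and the enlarged $S$. Otherwise stop.

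LEMMA 3.1. *Suppose that initially $U(c)\le M(c)+\theta\delta$ with $\theta\ge1$, and $\omega(c,\delta)\le\omega_0$. Then step* (a) *takes at most*

$$1+3n\log(2\theta\omega_0/\omega_1) \tag{3.1}$$

*searches, where $\omega_1$ is the excess when it ends. The whole procedure takes at most $24n^2\log(2\theta\omega_0)$ searches, after which*

$$U(c)-M_S(c)\le\delta,\qquad \omega(c,\delta)\le2(n+1)^2. \tag{3.2}$$

*Proof.* Put $T=\operatorname{vol}\{F\le M+\delta\}$. Let $K_i$ be the set whose centroid $b_i$ is used in the $i$th search of step (a), and let $\omega^{(i)}$ be the excess just before that search. By Lemma 2.1,

$$\operatorname{vol}K_1\le(\theta\omega_0)^nT.$$

Before the $i$th search, the gap $\Delta=U-M_S$ exceeds $\delta$, so $M_S+2\Delta\ge M+\delta$. Applying Lemma 2.1 to $F_S$ with $a=M_S$ gives

$$\operatorname{vol}K_i\ge2^{-n}\operatorname{vol}\{F_S\le M_S+2\Delta\}\ge2^{-n}(\omega^{(i)})^nT. \tag{3.3}$$

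After the search, $F_S(b_i)=F(b_i)\ge U$. Suppose that step (a) continues and that $b_i$ is interior to $K_{i+1}$. Then the convex function $F_S$ attains its maximum over $K_{i+1}$ at an interior point, so it equals $U$ throughout $K_{i+1}$. This forces $M_S=U$, a contradiction. Thus $K_{i+1}\subset K_i$ lies on one side of a hyperplane through $b_i$, and

$$\operatorname{vol}K_{i+1}\le(1-1/e)\operatorname{vol}K_i.$$

Comparison with (3.3) yields $i\le1+3n\log(2\theta\omega_0/\omega^{(i)})$. Since $\omega^{(i)}\ge1$, step (a) ends, and since $\omega^{(i)}\ge\omega_1$, the bound (3.1) follows.

In step (b), $M+\delta\le t\le M+2\delta$. Therefore $T\le\operatorname{vol}K\le(2\omega_0)^nT$ in every round. If $F(z_i)>t$, the next set $K$ does not contain $z_i$, so it misses a closed half-space with $z_i$ on its boundary. The body $(nK+w_i)/(n+1)$ lies in the current $K$, has centroid $z_i$, and has volume at least $e^{-1}\operatorname{vol}K$. By Grünbaum's theorem, the round removes at least the fraction $e^{-2}>1/8$ of the volume. Hence there are at most $1+8n\log(2\omega_0)$ rounds. With $A=\log(2\theta\omega_0)\ge\log2$, the total number of searches is at most

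$$1+3nA+(n+1)(1+8nA)\le24n^2A.$$

Consider the last round, and let $W$ be the simplex with vertices $w_i$. Replacing $w_i$ by a point $x\in K$ multiplies the volume of $W$ by the absolute value of the $i$th barycentric coordinate of $x$. By maximality, these coordinates lie in $[-1,1]$. Consequently

$$\operatorname{vol}K\le2^nn!\operatorname{vol}W\le(n+1)^n\operatorname{vol}W.$$

The simplex with vertices $z_i$ has volume $(n+1)^{-n}\operatorname{vol}W$. It lies in $\{F\le t\}$, whose volume is at most $2^nT$. Thus $\operatorname{vol}K\le2^n(n+1)^{2n}T$, which proves (3.2). □

Both inequalities in (3.2) survive further searches. We now show that they provide a good start at neighboring centers.

LEMMA 3.2. *Suppose that $U(c)-M_S(c)\le\delta$. Let $c'\in R^d$, let $\delta/4\le\delta'\le\delta$, and put $\sigma=1+8|c'-c|^2/\delta$. Then*

$$U(c')\le M(c')+14\sigma\delta',\qquad \omega(c',\delta')\le56\sigma^2\,\omega(c,\delta).$$

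*Proof.* Let $p$ minimize $F(c,\cdot)$. Let $G$ denote either $F$ or $F_S$, and put

$$g=G(c,\cdot)-M(c),\qquad g'=G(c',\cdot)-M(c').$$

In both cases $g\ge-\delta$ and $g(p)\le0$, and $g(x)-\frac12|Bx|^2$ is convex. Therefore

$$-\delta\le g\Big(\frac{x+p}2\Big)\le\frac12g(x)-\frac18|B(x-p)|^2.$$

The function $\ell(x)=|Bx-c'|^2-|Bx-c|^2$ is affine, and

$$|\ell(x)-\ell(p)|\le2|c'-c|\,|B(x-p)|\le\frac18|B(x-p)|^2+8|c'-c|^2\le\frac12g(x)+\sigma\delta.$$

Since $G(c',\cdot)=G(c,\cdot)+\ell$, we obtain

$$\frac12g(x)-\sigma\delta\le G(c',x)-M(c)-\ell(p)\le\frac32g(x)+\sigma\delta. \tag{3.4}$$

For $G=F$, we have $g\ge0$, and the middle expression vanishes at $p$. Minimizing over $x$ shows that $-\sigma\delta\le M(c')-M(c)-\ell(p)\le0$. Subtracting this from (3.4) gives, for either choice of $G$,

$$\frac12g-\sigma\delta\le g'\le\frac32g+2\sigma\delta. \tag{3.5}$$

For $G=F_S$, (3.5) implies $\{g'\le\delta'\}\subset\{g\le4\sigma\delta\}$. By Lemma 2.1, the numerator volume in $\omega(c',\delta')$ is at most $(4\sigma)^n$ times that in $\omega(c,\delta)$.

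For $G=F$, (3.5) implies $\{g\le\delta\}\subset\{g'\le14\sigma\delta'\}$. Hence the denominator volume in $\omega(c',\delta')$ is at least $(14\sigma)^{-n}$ times that in $\omega(c,\delta)$. This proves the estimate for the excess. The point of $P$ attaining $U(c)$ belongs to $\{g\le\delta\}$, so the same inclusion proves the estimate for $U(c')$. □

**4. Global peak chasing.** Choose a closed cube $Q_0\subset R^d$ containing $BX$, and let $h_0>0$ be half its diagonal. Set $h_j=2^{-j}h_0$ and $\delta_j=h_j^2$. At stage $0$, the only *live* cube is $Q_0$. Stage $j$ consists of two steps.

CENTERED PEAK CHASING ALGORITHM

(a) For each live cube, apply the centering procedure with the center $c$ of the cube and tolerance $\delta_j$.

(b) Let $x_j$ minimize $\Phi$ over $P$, and put $S_j=S$. Discard each live cube whose center satisfies $M_S(c)>\Phi(x_j)+\delta_j$. Split every other live cube into $2^d$ congruent cubes. These are the live cubes of stage $j+1$.

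For $t>0$, let $N(t)$ be the least number of closed balls of radius $\sqrt t$ that cover the set

$$Z(t)=\{Bx:x\in X,\ \Phi(x)\le\Phi^*+t\}.$$

THEOREM 4.1. *Under* (A1), *every stage is finite and*

$$\Phi(x_j)-2\delta_j\le v(S_j)\le\Phi^*\le\Phi(x_j). \tag{4.1}$$

*The number of peak searches in stages $0,\dots,J$ is at most*

$$Cn^2\log\Big(2+\frac V{\delta_0}\Big)+C\,22^d\,n^2\log(n+1)\sum_{j=0}^{J-1}N(4\delta_j). \tag{4.2}$$

*Proof.* We first bound the cost of one cube. At stage $0$, we have $\Phi^*\le F\le\Phi^*+V+\delta_0$ on $X$. By (2.4), Lemma 3.1 applies with $\theta=\omega_0=1+V/\delta_0$, which gives the first term of (4.2).

The center of a cube of stage $j+1$ is at distance $h_j/2$ from the center of its parent, and (3.2) still holds at the parent. Lemma 3.2 with $\sigma=3$ shows that Lemma 3.1 applies with $\theta=42$ and $\omega_0=1008(n+1)^2$. Thus each cube other than $Q_0$ costs at most $Cn^2\log(n+1)$ searches.

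Next, let $x\in X$. If $Bx$ lies in a cube discarded at a stage $i\le j$, then (2.2) gives

$$\Phi_{S_j}(x)\ge M_{S_i}(c)-\delta_i>\Phi(x_i)\ge\Phi(x_j).$$

Otherwise $Bx$ lies in a live cube of stage $j$. At the end of that stage, (2.2) and (3.2) give

$$\Phi_{S_j}(x)\ge M_{S_j}(c)-\delta_j\ge U(c)-2\delta_j\ge\Phi(x_j)-2\delta_j.$$

This proves (4.1). The first of these displays also shows that a cube containing the image of a minimizer is never discarded.

It remains to count cubes. If a cube with center $c$ is split at stage $j$, then

$$M(c)\le M_{S_j}(c)+\delta_j\le\Phi(x_j)+2\delta_j\le\Phi^*+4\delta_j.$$

A minimizer $p$ of $F(c,\cdot)$ therefore satisfies $\Phi(p)\le\Phi^*+4\delta_j$ and $|Bp-c|\le2h_j$. Hence

$$\operatorname{dist}(c,Z(4\delta_j))\le2h_j. \tag{4.3}$$

It follows that the cubes split at stage $j$ can be enclosed in $N(4\delta_j)$ balls of radius $5h_j$, each cube lying in one ball. These cubes have disjoint interiors and side $2h_j/\sqrt d$. The unit ball of $R^d$ has volume at most $(2\pi e/d)^{d/2}$, so each ball holds at most $(\frac52\sqrt{2\pi e})^d\le11^d$ of them. Stage $j+1$ thus has at most $22^dN(4\delta_j)$ live cubes, and (4.2) follows. □

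COROLLARY 4.2. *Assume* (A1). *Suppose that the set $X^*$ of minimizers has $k<\infty$ elements and that, for some $\mu>0$,*

$$\Phi(x)\ge\Phi^*+\mu\operatorname{dist}(x,X^*)^2\quad\text{for all }x\in X. \tag{4.4}$$

*Put $\kappa=\max\{1,\|B\|^2/\mu\}$. Then*

$$\Phi(x_J)-v(S_J)\le2\delta_0\,4^{-J},\qquad \operatorname{dist}(x_J,X^*)\le(2\delta_0/\mu)^{1/2}\,2^{-J},$$

*and $x_J$ and $S_J$ are obtained with at most*

$$Cn^2\log(2+V/\delta_0)+Ck\,(66\sqrt\kappa)^d\,n^2\log(n+1)\,J$$

*peak searches.*

*Proof.* The set $Z(t)$ lies in $k$ balls of radius $\sqrt{\kappa t}$. Hence $N(t)\le k(3\sqrt\kappa)^d$, and Theorem 4.1 applies. □

By compactness and lower semicontinuity, (4.4) holds as soon as $\Phi$ grows quadratically near each of its finitely many minimizers. The algorithm does not use $\mu$, $k$ or $V$. The peaks may be degenerate or form a continuum, and the problem may be irreducible.

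Theorem 4.1 also covers slower growth. If the exponent $2$ in (4.4) is replaced by $q>2$, a gap of $\varepsilon$ is reached in $O(\varepsilon^{-d(1/2-1/q)})$ searches. With no growth assumption, $O(\varepsilon^{-d/2})$ searches suffice.

**5. Irreducible minimax problems.** A method that certifies its answer through $v(S)$, or through a dual bound formed from $S$, must produce a set with $v(S)\ge\Phi^*-\varepsilon$. We show that every problem has a companion, with comparable covering numbers, for which such a set is necessarily large.

THEOREM 5.1. *Assume* (A1). *Let $\tilde X=\tilde Y$ be the closed ball of radius $2h_0$ in $R^d$ concentric with $Q_0$, and define*

$$\tilde f(c,y)=M(c)-4|c-y|^2.$$

*This problem satisfies* (A1) *with $\tilde B=\sqrt{10}\,I$. Its optimal value is $\Phi^*$, and its covering numbers satisfy $N\le\tilde N\le14^dN$. If $J\ge1$ and $0<\varepsilon\le4\delta_{J-1}$, then every finite $S\subset\tilde Y$ with $\tilde v(S)\ge\Phi^*-\varepsilon$ satisfies*

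$$\#S\ge\frac1{2\cdot5^d}\sum_{j=0}^{J-1}N(4\delta_j). \tag{5.1}$$

*Proof.* The function

$$F(c,x)+|c|^2=\Phi(x)+\tfrac12|Bx|^2+\tfrac12|Bx-2c|^2$$

is jointly convex. Hence $M(c)+|c|^2$ is finite and convex on $R^d$, and so is $\tilde f(c,y)+5|c|^2$. The maximum of $\tilde f(c,\cdot)$ is $M(c)$, whose minimum is $\Phi^*$. The set $\{c\in\tilde X:M(c)\le\Phi^*+t\}$ contains $Z(t)$ and lies within distance $\sqrt t$ of it. Since $1+4\sqrt{10}<14$, the bounds on $\tilde N$ follow.

Define

$$\rho(c)=(M(c)-\Phi^*+\varepsilon)^{1/2}=\min_{x\in X}\big(\Phi(x)-\Phi^*+\varepsilon+|Bx-c|^2\big)^{1/2}.$$

As a minimum of $1$-Lipschitz functions, $\rho$ is $1$-Lipschitz. If $\tilde v(S)\ge\Phi^*-\varepsilon$, then for every $c\in\tilde X$ there is $y\in S$ with $|c-y|\le\rho(c)/2$. For such a pair, $|c-y|\le\rho(y)$ and $\rho(c)\ge2\rho(y)/3$. Writing $\beta$ for the volume of the unit ball in $R^d$, we conclude that

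$$\int_{\tilde X}\rho(c)^{-d}\,dc\le(3/2)^d\beta\,\#S. \tag{5.2}$$

Now let $t=4\delta_j$ with $j<J$, so that $\varepsilon\le t\le4\delta_0$. A maximal subset of $Z(t)$ with mutual distances greater than $\sqrt t$ has at least $N(t)$ points. The balls of radius $\sqrt t/2$ about these points are disjoint and lie in $\tilde X$. On them, $\rho^2\le t+t/4+\varepsilon\le9t/4$. Therefore

$$\beta N(t)\le2^dt^{-d/2}\operatorname{vol}\{c\in\tilde X:\rho(c)\le\tfrac32\sqrt t\}.$$

For fixed $c$, the sum of $t^{-d/2}$ over those $t=4\delta_j$ with $\sqrt t\ge2\rho(c)/3$ is at most $2(3/(2\rho(c)))^d$. Summing over $j$ gives

$$\beta\sum_{j=0}^{J-1}N(4\delta_j)\le2\cdot3^d\int_{\tilde X}\rho(c)^{-d}\,dc.$$

Together with (5.2), this proves (5.1). □

Taking $\varepsilon=2\delta_J$, we see that the sum in (4.2) cannot be improved by more than a factor depending on $n$ and $d$. This holds even for a method that knows $\tilde f$ in advance, and even though $\tilde f$ is strictly concave in $y$.

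For illustration, let $X$ be the unit ball, $\Phi(x)=|x|^2$ and $B=\sqrt\kappa\,I$ with $\kappa\ge1$. Then $N(t)\ge\kappa^{n/2}$ for $t\le1$, and $M(c)\ge|c|^2/(1+\kappa)$. The companion problem satisfies (4.4) with $\|\tilde B\|^2/\mu\le20\kappa$. As $\varepsilon\to0$, it requires at least a constant times $5^{-n}\kappa^{n/2}\log(1/\varepsilon)$ points. So both the logarithm and the power of $\kappa$ in Corollary 4.2 are sharp for such methods.

The location of the searches also matters. The exchange method [3] always searches at a global minimizer of $\Phi_S$. An example in [19] shows that discretization methods can need exponentially many points as the dimension grows. In the next example the dimension is fixed, and Corollary 4.2 applies.

Let $X$ be the unit ball in $R^n$, $n\ge2$. Put $a_0=1/2$ and $a_i=a_{i-1}^{\,i+1}$. Let $Y\subset R^n$ consist of the origin and the spheres $|y|=a_{i-1}$, $i\ge1$. Define

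$$f(x,0)=-|x|^2,\qquad f(x,y)=-|x|^2+8(y^Tx-a_{i-1}a_i)\quad\text{if }|y|=a_{i-1}.$$

Then (A1) holds with $B=\sqrt2\,I$, and $\Phi(0)=0$. For $2a_i\le|x|\le2a_{i-1}$, we have

$$\Phi(x)\ge-|x|^2+8a_{i-1}(|x|-a_i)\ge|x|^2.$$

Thus (4.4) holds with $\mu=1$.

PROPOSITION 5.2. *Start the exchange method for this problem from $S=\{0\}$. There is $\alpha_n>0$ such that, for $i\ge2$ and $\varepsilon=a_i^2$, at least*

$$\alpha_n\,\varepsilon^{-\frac{n-1}4\cdot\frac i{i+1}}$$

*searches are needed to obtain $v(S)>-\varepsilon$.*

*Proof.* Put $\eta=a_i/a_{i-1}=a_i^{i/(i+1)}\le1/16$, and call $y$ *small* if $0<|y|\le a_i$. As long as $S$ has no small element, $\Phi_S=-a_i^2$ on the sphere $|x|=a_i$, so $v(S)\le-\varepsilon$.

Let $\hat x$ be the first point at which a small peak is returned, and let $S$ be the set just before that search. Comparing this peak with the best $y$ of norm $a_{i-1}$ gives $a_{i-1}(|\hat x|-a_i)\le a_i|\hat x|$. Hence $|\hat x|\le a_i/(1-\eta)$, and

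$$v(S)=\Phi_S(\hat x)\ge-|\hat x|^2\ge-a_i^2/(1-\eta)^2.$$

For any unit vector $u$, the point $x=a_iu/(1-2\eta)$ therefore satisfies $\Phi_S(x)>-|x|^2$. Since $S$ has no small element, some nonzero $y\in S$ satisfies $y^Tx>|y|a_i$. Equivalently, $\big|u-y/|y|\big|<2\sqrt\eta$. The directions of the nonzero elements of $S$ thus form a $2\sqrt\eta$-net of the unit sphere. Such a net has at least $\alpha_n\eta^{-(n-1)/2}$ points. □

**6. Local peak chasing.** The factor exponential in $d$ disappears if an error bound holds and we follow a single center. Let the initial search be made at $\bar x$. Choose $\delta_0>0$ with $\delta_0\ge V+\operatorname{diam}(BX)^2$, and put $\delta_j=4^{-j}\delta_0$. The current point $x$ is initially $\bar x$. Stage $j$ proceeds as follows.

LOCAL ALGORITHM

(a) Apply step (a) of the centering procedure with $c=Bx$ and tolerance $\delta_j$.

(b) If $U(c)\le\Phi(x)-\delta_j$, replace $x$ by a point of $P$ attaining $U(c)$ and return to (a). Otherwise put $x_j=x$ and $S_j=S$, and end the stage.

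The error bound is a proximal form of the Polyak–Łojasiewicz inequality (compare [13]): for some $\gamma\ge1$,

$$\Phi(x)-\Phi^*\le\gamma\,(\Phi(x)-M(Bx))\quad\text{whenever }\Phi(x)\le\Phi(\bar x). \tag{6.1}$$

THEOREM 6.1. *Under* (A1) *and* (6.1), *the local algorithm satisfies $\Phi(x_J)-\Phi^*\le2\gamma\delta_J$. Its stages $0,\dots,J$ use at most $C\gamma n(J+1)$ peak searches.*

*Proof.* Each move lowers $\Phi$ by at least $\delta_j$, so every stage ends. When stage $j$ ends,

$$M(Bx_j)\ge U(Bx_j)-\delta_j>\Phi(x_j)-2\delta_j.$$

By (6.1), $\Phi(x_j)-\Phi^*\le2\gamma\delta_j$. In particular, the total decrease of $\Phi$ during stage $j$ is at most $8\gamma\delta_j$. This also holds for $j=0$, since $V\le\delta_0$.

Number the calls to step (a) by $i=1,\dots,I$. Let $\sigma_i$ be the parameter of Lemma 3.2 for the passage from call $i$ to call $i+1$, and put $\sigma_0=1$. A change of stage has $\sigma_i=1$. A move from $x$ to $x'$ in stage $j$ has

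$$\sigma_i\delta_j\le8\big(\delta_j+|B(x'-x)|^2\big)\le8\big(\Phi(x)-\Phi(x')\big).$$

Consequently $\sum_{i<I}\sigma_i\le65\gamma(J+1)$.

Let $\omega_i$ and $\omega_i'$ be the excess before and after call $i$. By the choice of $\delta_0$, the first call has $\theta=\omega_1=1$. By Lemma 3.2, call $i+1$ has $\theta=14\sigma_i$ and $\omega_{i+1}\le56\sigma_i^2\omega_i'$. When the bounds (3.1) are added, the logarithms of the $\omega_i'$ cancel for $i<I$, and $\omega_I'\ge1$. The calls therefore use at most

$$\sum_{i=0}^{I-1}\big(1+3n\log(1568\sigma_i^3)\big)\le25n\sum_{i=0}^{I-1}\sigma_i$$

searches. □

To connect these results with [12], we specialize to smooth data.

(A2) *$Y$ is a compact metric space, and $f$, $\nabla_xf$ and $\nabla_x^2f$ are continuous on $X\times Y$. Assumption* (A1) *holds with $B=\sqrt r\,I$, $r>0$. The function $\Phi$ has a unique minimizer $x^*$, which is interior to $X$.*

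Let $Y^*$ be the set of peaks at $x^*$. A *multiplier* is a probability measure $\lambda$ on $Y^*$ with $\int\nabla_xf(x^*,y)\,d\lambda=0$. A direction $\xi$ is *critical* if $\nabla_xf(x^*,y)\xi\le0$ for all $y\in Y^*$. We consider the second order condition

$$H(\lambda,\xi):=\int\xi^T\nabla_x^2f(x^*,y)\xi\,d\lambda>0\quad\text{for every multiplier }\lambda\text{ and every critical }\xi\ne0. \tag{6.2}$$

Danskin's theorem [4] states that the derivative of $\Phi$ at an interior point $p$ in the direction $\xi$ is the maximum of $\nabla_xf(p,y)\xi$ over the peaks at $p$. By separation, if such a $p$ minimizes $\Phi+r|\cdot-x|^2$, then some probability measure $\nu$ on the peaks at $p$ satisfies

$$\int\nabla_xf(p,y)\,d\nu=2r(x-p)^T. \tag{6.3}$$

In particular, a multiplier exists.

LEMMA 6.2. *Under* (A2) *and* (6.2), *the growth condition* (4.4) *holds. Moreover,* (6.1) *holds for some $\gamma$ whenever $\bar x$ is sufficiently close to $x^*$.*

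*Proof.* For a sequence $p_k\to x^*$ with $p_k\ne x^*$, write

$$t_k=|p_k-x^*|,\qquad \xi_k=(p_k-x^*)/t_k,\qquad E_k=\Phi(p_k)-\Phi^*,$$

and pass to a subsequence with $\xi_k\to\xi$. For $y\in Y^*$, we have $f(p_k,y)-f(x^*,y)\le E_k$. Hence $\xi$ is critical whenever $E_k=O(t_k^2)$. Integrating the same inequality against a multiplier $\lambda$ gives $E_k\ge\frac12t_k^2(H(\lambda,\xi)+o(1))$. By (6.2), $E_k=o(t_k^2)$ is impossible, and (4.4) follows.

If the second assertion fails, there are points $u_k\to x^*$ such that $D_k=\Phi(u_k)-M(Bu_k)$ satisfies $kD_k<\Phi(u_k)-\Phi^*$. Let $p_k$ minimize $\Phi+r|\cdot-u_k|^2$. Strong convexity gives $r|u_k-p_k|^2\le2D_k$, so $p_k\to x^*$. Also,

$$\Phi(u_k)-\Phi^*=D_k+r|u_k-p_k|^2+E_k\le3D_k+E_k.$$

Thus $(k-3)D_k<E_k$. For large $k$ we have $p_k\ne x^*$, and $q_k=2r(u_k-p_k)$ satisfies $|q_k|^2\le8rD_k=o(E_k)$.

Let $\nu_k$ be the measure in (6.3) for $p=p_k$ and $x=u_k$. Expand $f(x^*,y)$ about $p_k$ and integrate against $\nu_k$. Since $f(x^*,y)\le\Phi^*$, we obtain

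$$0\ge E_k-|q_k|t_k+\tfrac12t_k^2\big(H(\nu_k,\xi_k)+o(1)\big). \tag{6.4}$$

As $H(\nu_k,\xi_k)$ is bounded, (6.4) implies $E_k=O(t_k^2)$. Hence $|q_k|=o(t_k)$ and $\xi$ is critical. A subsequence of the $\nu_k$ converges weakly to a probability measure $\lambda$. By continuity, $\int f(x^*,y)\,d\lambda=\Phi^*$ and $\int\nabla_xf(x^*,y)\,d\lambda=0$, so $\lambda$ is a multiplier. Dividing (6.4) by $t_k^2$ gives $H(\lambda,\xi)\le0$, contrary to (6.2). □

THEOREM 6.3. *Assume* (A2) *and* (6.2). *Then Corollary 4.2 applies to the algorithm of § 4 from any initial point, and Theorem 6.1 applies to the local algorithm when $\bar x$ is near $x^*$. In both cases $x_j\to x^*$ at a geometric rate.*

*Let $c_j$ be the center of any cube split at stage $j$ in the first case, and let $c_j=Bx_j$ in the second. If $\lambda_j$ solves* (2.3) *for $c=c_j$ and $S=S_j$, then every weak limit point of the $\lambda_j$ is a multiplier.*

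*Proof.* The first assertions follow from Lemma 6.2. In both cases $c_j\to Bx^*$; for the algorithm of § 4, this follows from (4.3). Also, $M_{S_j}(c_j)\ge U(c_j)-\delta_j\ge\Phi^*-\delta_j$. Passing to the limit in (2.3), a weak limit point $\lambda$ satisfies

$$\int f(x,y)\,d\lambda+r|x-x^*|^2\ge\Phi^*\ge\int f(x^*,y)\,d\lambda\quad\text{for all }x\in X.$$

Taking $x=x^*$ shows that $\lambda$ is supported in $Y^*$ and that $x^*$ minimizes the left side. Its gradient therefore vanishes at $x^*$, so $\lambda$ is a multiplier. □

Finally, consider the setting of [12, Thm. 5.4], with its smoothness hypothesis read as joint continuity of $f$ and its first two $x$-derivatives. There, $\Phi$ is determined near $x^*$ by locally unique peaks $y_i(x)\to y_i^*$. Restrict $x$ to a small ball about $x^*$ and $y$ to small closed neighborhoods of the $y_i^*$. This leaves $\Phi$ unchanged on the ball, and a peak search consists of the local maximizations already used in [12].

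Linear independence makes the multiplier $\lambda^*$ unique. Its weights are positive, so a critical direction satisfies $\nabla_xf(x^*,y_i^*)\xi=0$ for every $i$. The second order condition of [12] thus implies (6.2). It also makes $x^*$ a strict local minimizer, so (A2) holds on a small enough ball.

Theorem 6.3 now gives $\lambda_j\to\lambda^*$ weakly. If each atom of $\lambda_j$ is assigned to the nearest $y_i(x_j)$, the resulting weights and points converge to $\lambda^*$ and $Y^*$. This is the conclusion of [12, Thm. 5.4] for the new iterations, and $x_j$ now converges linearly in the number of peak searches. Neither concavity in $y$ nor assumption IV of that theorem has been used.
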